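# Batch Bayesian optimisation via calibrated density-ratio estimation: optimal distributional regret without information gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimisation by density-ratio estimation (BORE) uses a probabilistic classifier as its acquisition function, and its batch version samples queries in proportion to that classifier. For $T$ batches of size $M$, Oliveira, Tiao and Ramos (2022) bounded the distributional regret of an optimistic variant by $O(\sqrt{T\xi_T\xi_{MT}})$, where $\xi_N$ is the kernel's maximum information gain. In this paper, we show that replacing optimism with calibration gives regret $O(1+\sqrt{T/M})$ for every bounded kernel. The bound contains no information gain and needs no lower bound on the class probabilities. It also holds when the quantile threshold is learnt from the data. We prove that the rate $\sqrt{T/M}$ is optimal for every universal kernel, and that the optimistic variant admits no such kernel-free bound. For Matérn kernels, the same algorithm is also minimax optimal in cumulative total variation and Kullback-Leibler divergence.

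## 1 Introduction

Bayesian optimisation (BO) chooses where to evaluate an expensive function using a model of past observations. Its guarantees are usually expressed through the maximum information gain $\xi_N$ of a kernel [4], which is large for rough functions and in high dimensions. BORE [2], building on [3], replaces the regression model with a classifier that predicts whether an observation will fall below a quantile threshold.

Oliveira, Tiao and Ramos [1] analysed this approach and extended it to parallel evaluations. Their algorithm, batch BORE++, samples each batch in proportion to an upper confidence bound on the class probability. Its goal is to match the distribution of the locations that yield observations below the threshold. Their batch guarantee [1, Theorem 4] bounds the regret against that distribution by $O(\sqrt{T\xi_T\xi_{MT}})$.

This guarantee has several limitations. It does not decrease with the batch size, and with the known information-gain estimates [5] it is sub-linear for Matérn kernels only when $\nu>d/2$. It scales with the reciprocal of the smallest class probability. It also assumes a fixed threshold, although BORE estimates its threshold from data. The time-varying case is discussed without proof in [1, Appendix C] and is left open in [6].

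In this paper, we remove these limitations. We show that the regret of a *calibrated* classifier is quadratic in its estimation error, and that sampling from it keeps importance weights stable. These two facts lead to an algorithm with regret $O(1+\sqrt{T/M})$, uniformly over kernels, and we give matching lower bounds. Our results concern distributional regret. We make no claim about regret against the global minimiser.

## 2 Background

Let $f$ be a bounded measurable objective on a compact set $\mathcal X\subset\mathbb R^d$. At round $t$, an algorithm uses past data to choose a distribution $q_t$ and draws $M$ independent queries from it. For each query $x$ it observes $y=f(x)+\epsilon$. The noise is i.i.d., with a continuous and strictly increasing distribution function $\Phi_\epsilon$ that need not be known.

### 2.1 The density-ratio formulation

Let $p$ be a known probability measure on $\mathcal X$, which is uniform in [1]. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the $L^1(p)$ and $L^2(p)$ norms. The marginal distribution function of the observations is $F(v):=\int\Phi_\epsilon(v-f)\,dp$. A threshold $\tau$ determines a class probability, a quantile level and a target distribution:
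$$
\pi(x):=\Phi_\epsilon(\tau-f(x)),\qquad \gamma:=F(\tau)=\int\pi\,dp,\qquad d\ell:=\gamma^{-1}\pi\,dp .
$$

We work under the assumptions of [1].

* **(A1)** $\|\pi\|_k\le b$ for a known $b$. Here $\|\cdot\|_k$ is the norm of the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of a kernel with $k(x,x)\le1$.
* **(A2)** $\Phi_\epsilon^{-1}$ is $L_\epsilon$-Lipschitz on the range of $\pi$. That is, $|f(x)-f(x')|\le L_\epsilon|\pi(x)-\pi(x')|$.

We take $k$ measurable and $\mathcal H$ separable, which is automatic for continuous $k$. Set $\omega:=\sup f-\inf f$ and $L_\pi:=\sup 1/\pi$. Since $0<\pi\le b$, we have:
$$
\omega\le L_\epsilon b,\qquad \gamma\le b,\qquad 1/\gamma\le L_\pi. \tag{1}
$$

### 2.2 Batch BORE++ and distributional regret

Batch BORE++ fits a kernel ridge estimate $\hat\pi_{t-1}$ to the labels $\mathbb I[y\le\tau]$. It then samples in proportion to $\hat\pi_{t-1}+\beta_{t-1}\sigma_{t-1}$, clipped to $[0,1]$. Here $\sigma_{t-1}^2$ is the Gaussian process (GP) posterior variance and $\beta_{t-1}\ge b$ is a confidence parameter. With $\bar r_t:=\mathbb E_{q_t}[f]-\mathbb E_\ell[f]$, Theorem 4 of [1] states that, with high probability:
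$$
\bar R_T:=\sum_{t=1}^T\bar r_t\in O\Big(L_\epsilon L_\pi\sqrt T\big(b\sqrt{\xi_T}+\sqrt{\xi_T\xi_{MT}}\big)\Big). \tag{2}
$$

The signed quantity $\bar r_t$ can be made negative by collapsing the batch onto a minimiser of $f$, which abandons the target $\ell$. We therefore bound a stronger, two-sided quantity. This is the Wasserstein distance between the laws of the objective value under $q$ and under $\ell$:
$$
W(q):=\sup_{\chi:\mathbb R\to\mathbb R\ \text{1-Lipschitz}}\big|\mathbb E_q[\chi(f)]-\mathbb E_\ell[\chi(f)]\big| .
$$
It satisfies $|\bar r_t|\le W(q_t)\le\omega$.

## 3 Analysis of classifier-based batch sampling

In this section, we show that the kernel dependence in (2) cannot be removed by a sharper analysis alone. We then identify a property of the classifier that does remove it. Proofs not given in the main text are in the appendix.

### 3.1 The cost of optimism

**Proposition 1.** *For all $M,T\ge1$, there is a problem with Gaussian noise, $b=\sqrt2$, $L_\epsilon=2$, $L_\pi=4$ and $\gamma=1/2$ on which batch BORE++ has $\bar R_T\ge T/8$ with probability one, for any ridge parameter.*

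In this example, the confidence bound equals one at every unvisited location. The batch therefore stays nearly uniform until a constant fraction of the domain has been visited.

### 3.2 Calibrated classifiers

We call a bounded measurable function $u:\mathcal X\to[0,\infty)$ **$\kappa$-calibrated** if:
$$
\Big|\int_{\{u>v\}}(u-\pi)\,dp\Big|\le\kappa\qquad\text{for all }v\in\mathbb R .
$$
This is the half-line version of the cutoff calibration error studied in [7]. The next lemma underlies all of our upper bounds.

**Lemma 1.** *Let $u$ be $\kappa$-calibrated with $\kappa>0$. Set $Z:=\int(u+\kappa)\,dp$, $w:=(u+\kappa)/Z$ and $dq:=w\,dp$. Then:*

1. *$\gamma\le Z\le\gamma+2\kappa$, $\;1/w\le Z/\kappa$ and $\int(\pi/w)\,dp\le3Z$;*
2. *$W(q)\le\gamma^{-1}\big(3\omega\kappa+L_\epsilon\|u-\pi\|_2^2\big)$;*
3. *$\mathrm{TV}(q,\ell)\le\gamma^{-1}(\|u-\pi\|_2+\kappa)$ and $D_{\rm KL}(q\|\ell)\le\gamma^{-1}L_\pi(\|u-\pi\|_2+\kappa)^2$.*

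*Proof.* Taking $v<0$ gives $|\int u\,dp-\gamma|\le\kappa$, and hence the bounds on $Z$. The bound on $1/w$ follows from $u\ge0$.

Any Lipschitz function $H$ on $[0,\infty)$ satisfies $H(u)=H(0)+\int_0^\infty H'(v)\mathbb I[u>v]\,dv$. By Fubini's theorem:
$$
\Big|\int H(u)(u-\pi)\,dp\Big|\le\kappa\Big(|H(0)|+\int_0^\infty|H'(v)|\,dv\Big). \tag{3}
$$
For $H(v)=1/(v+\kappa)$, the right-hand side equals $2$. Thus $\int\frac{\pi}{u+\kappa}\,dp\le\int\frac{u}{u+\kappa}\,dp+2\le3$, which completes part 1.

For part 2, (A2) gives $f=G(\pi)$ with $G$ non-increasing and $L_\epsilon$-Lipschitz on the range of $\pi$. Extend $G$ to $[0,\infty)$ by continuity, by linear interpolation across gaps, and by constants at the two ends. The extension keeps both properties and has total variation $\omega$.

Given a 1-Lipschitz $\chi$, let $H:=\chi\circ G-\mathbb E_\ell[\chi(f)]$. Then $H$ is $L_\epsilon$-Lipschitz, $|H|\le\omega$, $\int|H'|\le\omega$ and $\int H(\pi)\pi\,dp=0$. Consequently:
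$$
Z\,\mathbb E_q[H(\pi)]=\kappa\int H(\pi)\,dp+\int H(u)(u-\pi)\,dp+\int\big(H(\pi)-H(u)\big)(u-\pi)\,dp .
$$
In absolute value, the first term is at most $\omega\kappa$, the second is at most $2\omega\kappa$ by (3), and the third is at most $L_\epsilon\|u-\pi\|_2^2$. Dividing by $Z\ge\gamma$ proves part 2.

For part 3, let $g:=u+\kappa$, so that $\|g-\pi\|_2\le\|u-\pi\|_2+\kappa$. First:
$$
2\,\mathrm{TV}(q,\ell)=\|g/Z-\pi/\gamma\|_1\le\frac{\|g-\pi\|_1+|Z-\gamma|}{Z}\le\frac{2\|g-\pi\|_2}{\gamma}.
$$
Second, using $Z\log(Z/\gamma)-Z+\gamma\ge0$ and then $\log a\le a-1$:
$$
Z\,D_{\rm KL}(q\|\ell)\le\int\Big(g\log\frac g\pi-g+\pi\Big)dp\le\int\frac{(g-\pi)^2}{\pi}\,dp\le L_\pi\|g-\pi\|_2^2.\qquad\square
$$

With $n$ observations, calibration is a one-dimensional problem and can be achieved with $\kappa$ of order $n^{-1/2}$. For an arbitrary bounded kernel, the error $\|u-\pi\|_2$ is only guaranteed to be of order $n^{-1/4}$. By part 2, this is enough for regret of order $n^{-1/2}$. Part 1 bounds the second moment of the importance-weighted labels without reference to $L_\pi$, so the argument can be repeated on data drawn from $q$.

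## 4 Calibrated BORE

We now construct classifiers that are both accurate and calibrated. The construction covers two settings.

* **Fixed threshold.** As in [1], $\tau$ is given. The algorithm also takes any $\bar\gamma\in[\gamma,1]$. The choice $\bar\gamma=1$ is always valid.
* **Learnt threshold.** As in practical BORE, the level $\gamma$ is given and $\tau=F^{-1}(\gamma)$ is unknown. We set $\bar\gamma:=\gamma$. Assumptions (A1) and (A2) are required only at the true $\tau$.

Epoch $j\ge1$ consists of the rounds $2^{j-1}\le t<2^j$. Its $N_j:=2^{j-1}M$ queries are drawn from a single density $w_j$ with respect to $p$. For $\delta\in(0,1)$, its tolerance is:
$$
\eta_j:=120\sqrt{\bar\gamma\Lambda_j/N_j}.
$$
With $J:=\lfloor\log_2T\rfloor$, we use one of two schedules:
$$
\Lambda_j:=\log\frac{4j(j+1)}{\delta}\quad\text{(anytime)},\qquad\quad \Lambda_j:=\log\frac{2^{J-j+3}}{\delta},\ \ j\le J\quad\text{(known horizon)}.
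$$
In both cases, $\Lambda_j\ge1$, $\sum_j4e^{-\Lambda_j}\le\delta$, and $\eta_j$ is decreasing.

### 4.1 Importance-weighted least-squares classifiers

Suppose that $\eta_j\le\bar\gamma$, which forces $N_j\ge120^2$. We split the data of epoch $j$ by index into three parts $\mathcal D^0,\mathcal D^1,\mathcal D^2$, each of size at least $N_j/4$. With a fixed threshold, we put $\hat\tau_j:=\tau$. Otherwise we use the weighted quantile, with $\inf\emptyset:=+\infty$:
$$
\hat\tau_j:=\inf\{v:\hat F(v)\ge\gamma\},\qquad \hat F(v):=\frac1{|\mathcal D^0|}\sum_{(x,y)\in\mathcal D^0}\frac{\mathbb I[y\le v]}{w_j(x)}. \tag{4}
$$
The other two parts provide estimates of $\mu(h):=\int h\pi\,dp$:
$$
\hat\mu^a(h):=\frac1{|\mathcal D^a|}\sum_{(x,y)\in\mathcal D^a}\frac{\mathbb I[y\le\hat\tau_j]\,h(x)}{w_j(x)},\qquad a\in\{1,2\}.
$$
A preliminary classifier is obtained from the least-squares importance fitting objective of [8]:
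$$
\tilde\pi_j\in\operatorname*{argmin}_{\|h\|_k\le b}\ \|h\|_2^2-2\hat\mu^1(h). \tag{5}
$$

### 4.2 Recalibration

Let $m:=\lceil1/\eta_j\rceil$, $A_0:=\mathcal X$, and $A_i:=\{\tilde\pi_j\ge i/m\}$ for $1\le i\le m$. For $c\in[0,\infty)^{m+1}$, define $u_c:=\sum_{i=0}^mc_i\mathbb I_{A_i}$. The vector $c^0:=(0,1/m,\dots,1/m)$ corresponds to $\tilde\pi_j$ clipped to $[0,1]$ and rounded down to a multiple of $1/m$. We set $\hat u_j:=u_{\hat c}$, where:
$$
\hat c\in\operatorname*{argmin}_{c\ge0}\ \|u_c\|_2^2-2\hat\mu^2(u_c)+4\eta_j\sum_{i=0}^m|c_i-c^0_i|. \tag{6}
$$
This is isotonic recalibration, shrunk towards the preliminary classifier. The penalty prevents recalibration from increasing the estimation error.

Both problems are convex. A minimiser of (5) exists by weak compactness. The objective in (6) is almost surely coercive, because $\mathcal D^2$ has no points in any $A_i$ with $p(A_i)=0$. Integrals against $p$ require no evaluations of $f$, and we treat them as exact. As in the proof of [1, Theorem 4], sampling is also exact.

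> **Algorithm 1: Calibrated BORE**
>
> Set $w_1:=1$. For $j=1,2,\dots$:
>
> 1. In each round of epoch $j$, evaluate $M$ independent draws from $dq_t:=w_j\,dp$.
> 2. If $\eta_j>\bar\gamma$, set $w_{j+1}:=1$.
> 3. Otherwise, compute $\hat\tau_j$, $\tilde\pi_j$ and $\hat u_j$ as above, and set $w_{j+1}\propto\hat u_j+4\eta_j$.

### 4.3 Guarantees for the classifier

The kernel enters the analysis through two quantities, neither of which the algorithm needs to know:
$$
d_\infty(\lambda):=\sup\big\{\|h\|_\infty^2:\|h\|_2^2+\lambda\|h\|_k^2\le1\big\},\qquad \mathcal E(\eta):=\eta^2+\inf_{\lambda>0}\big\{\eta^2d_\infty(\lambda)+\lambda b^2\big\}.
$$
Since $\|h\|_\infty\le\|h\|_k$, we have $d_\infty(\lambda)\le1/\lambda$. Choosing $\lambda=\eta/b$ shows that, for every kernel:
$$
\eta^2\le\mathcal E(\eta)\le\eta^2+2b\eta. \tag{7}
$$

**Theorem 1.** *Assume (A1). In either threshold setting, with probability at least $1-\delta$, every update with $\eta_j\le\bar\gamma$ satisfies:*
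$$
|F(\hat\tau_j)-\gamma|\le\eta_j,\qquad \hat u_j\text{ is }4\eta_j\text{-calibrated},\qquad \|\hat u_j-\pi\|_2^2\le9\,\mathcal E(\eta_j).
$$

## 5 Regret analysis

This section presents the main result, followed by lower bounds and by guarantees in stronger divergences. We write $j(t):=\lfloor\log_2t\rfloor$ for the last epoch completed before round $t\ge2$.

### 5.1 Regret bound for calibrated BORE

**Theorem 2.** *Assume (A1) and (A2), and run Algorithm 1 with a fixed or a learnt threshold. With probability at least $1-\delta$, every round $t\ge2$ satisfies:*
$$
|\bar r_t|\le W(q_t)\le\frac1\gamma\min\Big\{12\,\omega\,\eta_{j(t)}+9L_\epsilon\mathcal E(\eta_{j(t)}),\ \ 39L_\epsilon b\,\eta_{j(t)}\Big\}. \tag{8}
$$
*On the same event, for $T\ge2$ and a universal constant $C$:*
$$
\bar R_T\le\sum_{t=1}^TW(q_t)\le\omega+C\,L_\epsilon b\,\frac{\sqrt{\bar\gamma}}{\gamma}\sqrt{\frac{T\Lambda_J}{M}}. \tag{9}
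$$
*With a known horizon, $\Lambda_J=\log(8/\delta)$. With the anytime schedule, $\Lambda_J=\log(4J(J+1)/\delta)$ and (9) holds for all $T\ge2$ simultaneously.*

Compared with (2), both information-gain factors have disappeared. Apart from the cost $\omega$ of the first batch, the regret now decreases as $M^{-1/2}$. The factor $L_\pi$ is replaced by $\sqrt{\bar\gamma}/\gamma$, which is never larger by (1), and which equals $\gamma^{-1/2}$ when the quantile level is given. For a Matérn kernel and fixed $M$, the rate improves from $\tilde O(T^{1/2+d/(2\nu+d)})$ to $O(T^{1/2})$ in every dimension. The classifier is fitted only $O(\log T)$ times.

The constant $L_\epsilon$ can be large when the noise is small, but it affects only a lower-order term. If $k$ is continuous and $p$ has full support, then $\mathcal E(\eta)=o(\eta)$ as $\eta\to0$ (see Appendix A.4). The leading term in (8) is then $12\omega\eta_{j(t)}/\gamma$, which involves neither $L_\epsilon$ nor $b$.

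### 5.2 Lower bounds

The next result applies to every algorithm following the protocol of Section 2, including those that use the real-valued observations.

**Theorem 3.**

*(a) Let $\gamma\le1/4$ and $\gamma MT\ge1$. There are two problems with the same $f,k,\tau,\gamma,b$ and $L_\epsilon$ such that, on one of them, any given algorithm satisfies with probability at least $1/4$:*
$$
\sum_{t=1}^T|\bar r_t|\ge\frac{L_\epsilon b}{32}\sqrt{\frac{T}{\gamma M}} .
$$

*(b) Let $k$ be continuous and universal, meaning that $\mathcal H$ is dense in $C(\mathcal X)$. Let $p$ have full support, let the noise be standard Gaussian, and fix $\tau$. Take any non-constant $\pi_0:\mathcal X\to(0,1)$ with $\|\pi_0\|_k<b$. Then there is $c>0$ with the following property. For all $M,T$ and every algorithm, some problem with $\|\pi\|_k\le b$ and $\|\pi-\pi_0\|_k\le(MT)^{-1/2}$ gives, with probability at least $1/4$:*
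$$
\sum_{t=1}^T|\bar r_t|\ge c\sqrt{T/M}.
$$
*For these problems, $L_\epsilon$ and $1/\gamma$ are bounded independently of $M$ and $T$.*

Part (a) shows that, for two-sided regret and $\bar\gamma=\gamma$, the main term of (9) has the correct joint dependence on $T$, $M$ and $\gamma$. Part (b) shows that $\sqrt{T/M}$ is the optimal rate for each universal kernel separately. In particular, the squared exponential kernel and the roughest Matérn kernels have the same rate.

### 5.3 Convergence of the batch distribution

The analysis in [1] also bounds $\sum_tD_{\rm KL}(q_t\|\ell)$ at the rate in (2). For this criterion the kernel does matter, and Algorithm 1 adapts to it without further tuning.

**Theorem 4.** *On the event of Theorem 1, every round $t\ge2$ satisfies:*
$$
\mathrm{TV}(q_t,\ell)\le\frac7\gamma\sqrt{\mathcal E(\eta_{j(t)})},\qquad D_{\rm KL}(q_t\|\ell)\le\frac{49L_\pi}{\gamma}\,\mathcal E(\eta_{j(t)}). \tag{10}
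$$
*Now let $k$ be a Matérn-$\nu$ kernel on $[0,1]^d$, let $p$ be uniform, and set $\rho:=\frac{2\nu+d}{4\nu+4d}$. With the known-horizon schedule, and constants independent of $M$ and $T$:*
$$
\sum_{t=2}^T\mathrm{TV}(q_t,\ell)\in O\big(T(MT)^{-\rho}\big),\qquad \sum_{t=2}^TD_{\rm KL}(q_t\|\ell)\in O\big(T(MT)^{-2\rho}\big). \tag{11}
$$
*Conversely, fix $\tau$, $\gamma\in(0,1)$, $b>\gamma\|1\|_k$ and standard Gaussian noise. For every algorithm, $M\ge1$ and $T\ge2$, there is a problem with $L_\pi\le2/\gamma$ on which, with probability at least $1/8$, both sums are at least a constant multiple of the rates in (11).*

For fixed $M$, the optimal cumulative divergence is thus of order $T^{d/(2\nu+2d)}$. This is polynomially smaller even than the information-gain rate $T^{d/(2\nu+d)}$.

## 6 Related work

The problem and the regret criterion come from [1], whose analysis builds on [9]. Steinberg et al. [10] derive asymptotic rates for a related variational method. Oliveira [6] treats nonlinear parametric models and reports [1] as the only earlier cumulative regret analysis for likelihood-free BO. We know of no previous improvement of (2).

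The closest recent results concern sampling from Gibbs distributions under bandit feedback [11, 12, 13]. They exploit the fact that the KL divergence is quadratic in the estimation error, as we do in part 3 of Lemma 1, and [12] observes that sampling needs little explicit exploration. Pedramfar and Ravanbakhsh [13] obtain KL regret $\tilde O(D)$ and total variation regret $\tilde O(\sqrt{DT})$, where $D$ is a squared confidence radius times an eluder coefficient. Bounds on $|\bar r_t|$ derived in this way retain the complexity of the model. By Theorem 4, no argument that bounds $|\bar r_t|$ by a multiple of the total variation can reach $\sqrt T$ for Matérn kernels.

For regret against the optimum, the rate $\tilde O(\sqrt{T\xi_T})$ is attainable [14, 15], and Ma and Scarlett [16] show that it is necessary up to logarithms for non-constant continuous kernels. Recent work on parallel and sampling-based BO [17, 18] also uses that criterion. Theorem 2 shows that this barrier does not apply to distributional regret.

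Several of our tools have precedents. Isotonic calibration is due to Zadrozny and Elkan [19], and Rossellini et al. [7] show that it controls cutoff calibration error at rate $n^{-1/2}$. In causal inference, van der Laan and co-authors use calibration to remove first-order bias [20] and to stabilise inverse probability weights [21]. Parts 2 and 1 of Lemma 1 are counterparts of these two ideas for an adaptively chosen sampling distribution. The penalty in (6) is a total variation penalty [22], and the floor $4\eta_j$ is a defensive mixture [23, 24]. The lower bounds use the methods of Le Cam and Assouad [25]. The exponent $\rho$ is the classical one for non-parametric regression, which adaptive designs are known not to improve on Hölder classes [26].

## 7 Conclusion

This paper showed that batch density-ratio optimisation can match its target's distribution of objective values at the parametric rate, for any bounded kernel and with a learnt threshold. The rate is optimal. Reaching it uniformly over kernels requires a change of algorithm, for which we used calibration in place of confidence bounds.

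The contribution is theoretical. We have not optimised the constants or run experiments, and we assumed exact sampling and integration. Approximate samplers, such as the Stein variational method used in [1], remain to be analysed. Since Lemma 1 and the recalibration step do not use the RKHS structure, other classifiers with squared-error guarantees are another natural direction.

# Appendix

## A Proofs

We first collect three auxiliary results, and then prove the statements of the main text in order.

### A.1 Auxiliary results

We use Bousquet's inequality [27] in the following form. Let $X_1,\dots,X_n$ be i.i.d., and let $S:=\sup_g|\sum_ig(X_i)|$, where $g$ ranges over a countable class of centred functions with $|g|\le B$ and variance at most $V$. Then, with probability at least $1-e^{-\Lambda}$:
$$
S\le\mathbb ES+\sqrt{2(nV+2B\,\mathbb ES)\Lambda}+\tfrac13B\Lambda\le2\,\mathbb ES+\sqrt{2nV\Lambda}+\tfrac43B\Lambda. \tag{A.1}
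$$

**Lemma A.1.** *Let $(x_i,z_i)_{i\le n}$ be i.i.d., where $x_i$ has density $w$ with respect to $p$, $z_i\in\{0,1\}$ and $\mathbb E[z_i|x_i]=\pi'(x_i)$. Suppose that $1/w\le R$ and $\int(\pi'/w)\,dp\le V$. Let $\mathcal G$ be either:*

* *(a) the indicators of a finite nested family of sets; or*
* *(b) the unit ball of a separable Hilbert space of measurable functions whose norm dominates $\|\cdot\|_\infty$.*

*Then, for $\Lambda\ge1$, with probability at least $1-e^{-\Lambda}$:*
$$
\sup_{h\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\frac{z_ih(x_i)}{w(x_i)}-\int h\pi'\,dp\Big|\le10\sqrt{\frac{V\Lambda}n}+\frac{3R\Lambda}n .
$$

*Proof.* Put $Y_i:=z_i/w(x_i)\in[0,R]$. Then $\mathbb EY_i^2\le V$ and $\mathbb E[Y_ih(x_i)]=\int h\pi'\,dp$. Let $S$ be $n$ times the supremum in the statement. By symmetrisation with independent random signs $\varsigma_i$:
$$
\mathbb ES\le2\,\mathbb E\sup_{h\in\mathcal G}\Big|\sum_i\varsigma_iY_ih(x_i)\Big|.
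$$
Condition on the sample. In case (a), order the points so that each set selects an initial segment. Doob's $L^2$ inequality then bounds the conditional expectation of the supremum by $2(\sum_iY_i^2)^{1/2}$.

In case (b), the supremum equals $\|\sum_i\varsigma_iY_ie_{x_i}\|$, where the evaluation functionals $e_x$ have norm at most one. Its conditional expectation is at most $(\sum_iY_i^2)^{1/2}$.

In both cases, $\mathbb ES\le4\sqrt{nV}$. Now apply (A.1) with $B=2R$, passing to a countable dense subset in case (b). $\square$

**Lemma A.2.** *For either schedule, $T\ge2$ and $a\in(0,1)$, there is $C_a$ depending only on $a$ such that:*
$$
\sum_{t=2}^T\eta_{j(t)}^{2a}\le C_a\,T\Big(\frac{\bar\gamma\Lambda_J}{MT}\Big)^a .
$$

*Proof.* At most $2^j$ rounds have $j(t)=j$. Both schedules satisfy $\Lambda_j\le(1+J-j)\Lambda_J$ for $j\le J$. Substituting $i=J-j$, the sum is at most:
$$
\Big(\frac{2\cdot120^2\,\bar\gamma\Lambda_J}{M}\Big)^a\,2^{J(1-a)}\sum_{i\ge0}(1+i)2^{-i(1-a)}.
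$$
The series converges, and $2^J\le T$. $\square$

For the lower bounds, we use the chain rule for a fixed algorithm run on two problems. The KL divergence between the two laws of the history equals the expected sum, over all queries, of the divergences between the two observation laws at the query.

**Lemma A.3.** *Consider two problems whose observation laws at any location differ by at most $1/(2MT)$ in KL divergence. Let $r(q)$ and $r'(q)$ be the distributional regrets of $q$ in the two problems. Suppose that $|r(q)|+|r'(q)|\ge\Delta$ for every $q$. Then, on one of the two problems, any given algorithm has $\sum_{t\le T}|\bar r_t|\ge T\Delta/2$ with probability at least $1/4$.*

*Proof.* By the chain rule and Pinsker's inequality, the laws $P$ and $P'$ of the history satisfy $\mathrm{TV}(P,P')\le1/2$. The events $E:=\{\sum_t|r(q_t)|\ge T\Delta/2\}$ and $E':=\{\sum_t|r'(q_t)|\ge T\Delta/2\}$ cover all histories. Hence $P(E)+P'(E')\ge1-\mathrm{TV}(P,P')\ge1/2$. $\square$

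### A.2 Proof of Proposition 1

Let $\mathcal X$ be the union of two disjoint blocks $\mathcal X_0$ and $\mathcal X_1$, each with $4MT$ points. Let $p$ be uniform, and set:
$$
k(x,x'):=\tfrac12\mathbb I[x,x'\text{ lie in the same block}]+\tfrac12\mathbb I[x=x'].
$$
Take $f:=\mathbb I_{\mathcal X_1}$, $\tau:=1/2$, and centred Gaussian noise with $\Phi_\epsilon(1/2)=3/4$. Then $\pi=3/4$ on $\mathcal X_0$ and $\pi=1/4$ on $\mathcal X_1$. This gives the stated values of $\gamma$, $L_\epsilon$ and $L_\pi$, as well as $\mathbb E_\ell[f]=1/4$.

The squared norm $\|h\|_k^2$ is the minimum of $2(a_0^2+a_1^2)+2\sum_xe_x^2$ over all decompositions $h(x)=a_i+e_x$ for $x\in\mathcal X_i$. In particular, $\|\pi\|_k^2\le5/4\le b^2$.

In this parametrisation, the ridge solution has $e_x=0$ at unvisited points. Minimising over $e_x$ at a visited point of $\mathcal X_i$ leaves a positive multiple of $(\bar z_x-a_i)^2$, up to an additive constant, where $\bar z_x\ge0$ is the mean label at $x$. The optimal $a_i$ is therefore non-negative, so $\hat\pi_{t-1}\ge0$ at unvisited points.

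At such points we also have $\sigma_{t-1}^2\ge1/2$, because the GP has an unobserved independent component of variance $1/2$. As $\beta_{t-1}\ge\sqrt2$, the clipped confidence bound equals one there.

At least $3MT$ points of $\mathcal X_1$ are unvisited, and the total weight of all points is at most $8MT$. Thus $\bar r_t\ge3/8-1/4=1/8$ in every round. $\square$

### A.3 Proof of Theorem 1

Fix $j$ with $\eta_j\le\bar\gamma$, and condition on a history in which the conclusions hold for all earlier updates. We show that they fail at epoch $j$ with probability at most $4e^{-\Lambda_j}$. Summing over the first epoch that fails then proves the theorem. We drop the index $j$ where there is no ambiguity.

**Step 1: the weights are stable.** We claim that:
$$
\int\frac\pi w\,dp\le27\bar\gamma,\qquad\frac1w\le R:=\frac{9\bar\gamma}{4\eta}. \tag{A.2}
$$
If $w=1$, this follows from $\gamma\le\bar\gamma$ and $\eta\le\bar\gamma$. Otherwise $\eta\le\eta_{j-1}\le\bar\gamma$, and part 1 of Lemma 1 applies with $\kappa=4\eta_{j-1}$. It gives $Z\le9\bar\gamma$, and hence (A.2).

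For $v\in(-\infty,+\infty]$, let $\pi_v:=\Phi_\epsilon(v-f)$, with $\pi_{+\infty}:=1$ and $F(+\infty):=1$. Call $v$ *admissible* if $|F(v)-\gamma|\le\eta$. The function $\pi_v-\pi$ has constant sign, so an admissible $v$ satisfies:
$$
\|\pi_v-\pi\|_1=|F(v)-\gamma|\le\eta,\qquad\int\frac{\pi_v}w\,dp\le27\bar\gamma+R\eta\le30\bar\gamma. \tag{A.3}
$$
Each part of the data has size $n\ge N_j/4$, so $\Lambda/n\le\eta^2/(3600\bar\gamma)$. For the labels $\mathbb I[y\le v]$ with $v$ admissible, the bound in Lemma A.1 is therefore at most:
$$
\Big(\frac{10\sqrt{30}}{60}+\frac{27}{4\cdot3600}\Big)\eta<\eta. \tag{A.4}
$$

**Step 2: the threshold is admissible.** Only the learnt threshold needs an argument. The function $F$ is continuous and strictly increasing, with range $(0,1)$.

If $\gamma+\eta<1$, let $v_+:=F^{-1}(\gamma+\eta)$. Apply Lemma A.1 to $\mathcal D^0$ with the single set $\mathcal X$. By (A.4), we have $\hat F(v_+)>\gamma$ except with probability $e^{-\Lambda}$, and then $\hat\tau\le v_+$.

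If $\gamma-\eta>0$, let $v_-:=F^{-1}(\gamma-\eta)$. In the same way, $\hat F(v_-)<\gamma$ except with probability $e^{-\Lambda}$, and then $\hat\tau\ge v_-$.

In the remaining cases, the corresponding side of $|F(\hat\tau)-\gamma|\le\eta$ is trivial. So $\hat\tau$ is admissible except with probability $2e^{-\Lambda}$.

From now on, condition on $\mathcal D^0$ with $\hat\tau$ admissible. Let $a\in\{1,2\}$, and let $\mathcal G$ be a class as in Lemma A.1 that does not depend on $\mathcal D^a$. Its members are bounded by one, so (A.3) and (A.4) give, except with probability $e^{-\Lambda}$:
$$
\sup_{h\in\mathcal G}|\hat\mu^a(h)-\mu(h)|\le\eta+\|\pi_{\hat\tau}-\pi\|_1\le2\eta. \tag{A.5}
$$

**Step 3: the preliminary classifier is accurate.** By the definition of $\mathcal E$, there is a deterministic $\lambda>0$ with $\eta^2d_\infty(\lambda)+\lambda b^2\le\mathcal E(\eta)$. Write $\|h\|_\lambda^2:=\|h\|_2^2+\lambda\|h\|_k^2$. The Hilbert norm $\sqrt{d_\infty(\lambda)}\,\|\cdot\|_\lambda$ on $\mathcal H$ dominates $\|\cdot\|_\infty$, so (A.5) applies to its unit ball with $a=1$.

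Let $\Delta:=\tilde\pi-\pi$, so that $\|\Delta\|_k\le2b$. Since $\pi$ is feasible in (5), first-order optimality gives $\int\tilde\pi\Delta\,dp\le\hat\mu^1(\Delta)$. Subtracting $\mu(\Delta)$, we obtain:
$$
\|\Delta\|_2^2\le\hat\mu^1(\Delta)-\mu(\Delta)\le2\eta\sqrt{d_\infty(\lambda)}\,\|\Delta\|_\lambda\le2\eta^2d_\infty(\lambda)+\tfrac12\|\Delta\|_2^2+2\lambda b^2 .
$$
Hence $\|\Delta\|_2^2\le4\mathcal E(\eta)$. Clipping to $[0,1]$ does not increase the error, and rounding adds at most $1/m\le\eta$. Therefore:
$$
\|u_{c^0}-\pi\|_2\le2\sqrt{\mathcal E(\eta)}+\eta\le3\sqrt{\mathcal E(\eta)}. \tag{A.6}
$$

**Step 4: recalibration preserves accuracy.** Condition also on $\mathcal D^1$, which fixes the sets $A_0\supseteq\dots\supseteq A_m$. Let $e_i:=\hat\mu^2(\mathbb I_{A_i})-\mu(\mathbb I_{A_i})$. By (A.5), $\max_i|e_i|\le2\eta$ except with probability $e^{-\Lambda}$. Up to a constant, the objective in (6) equals:
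$$
\|u_c-\pi\|_2^2+\sum_{i=0}^m\Big(4\eta|c_i-c_i^0|-2e_i(c_i-c_i^0)\Big). \tag{A.7}
$$
Every term of the sum is non-negative and vanishes at $c^0$. Thus $\|\hat u-\pi\|_2\le\|u_{c^0}-\pi\|_2$, and (A.6) gives the stated error bound.

**Step 5: the output is calibrated.** Let $g_i:=\int_{A_i}(\hat u-\pi)\,dp$. At $\hat c$, the first term of (A.7) has partial derivative $2g_i$ in $c_i$, and the sum is $8\eta$-Lipschitz in $c_i$. Increasing $\hat c_i$ is always feasible, and decreasing it is feasible when $\hat c_i>0$. Optimality therefore gives:
$$
g_i\ge-4\eta\ \text{ for all }i,\qquad g_i\le4\eta\ \text{ whenever }\hat c_i>0 .
$$

Let $v\ge0$. If $\sum_i\hat c_i\le v$, then $\{\hat u>v\}$ is empty. Otherwise, let $i$ be the least index with $\hat c_0+\dots+\hat c_i>v$. Then $\hat c_i>0$, and $\{\hat u>v\}=A_i$ because the sets are nested. In both cases, $|\int_{\{\hat u>v\}}(\hat u-\pi)\,dp|\le4\eta$.

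For $v<0$, the level set is $A_0$. Since $\hat u-\pi\le0$ on $\{\hat u=0\}$, the case $v=0$ yields:
$$
-4\eta\le g_0\le\int_{\{\hat u>0\}}(\hat u-\pi)\,dp\le4\eta .
$$
So $\hat u$ is $4\eta$-calibrated. Steps 2 to 4 fail with total probability at most $4e^{-\Lambda}$, as required. $\square$

### A.4 Proof of Theorem 2

Work on the event of Theorem 1. Round $t\ge2$ uses the density $w_{j(t)+1}$. Write $\eta:=\eta_{j(t)}$.

If $\eta>\gamma$, then $W(q_t)\le\omega\le\omega\eta/\gamma$. This implies both bounds in (8), since $\omega\le L_\epsilon b$.

If $\eta\le\gamma$, then $\eta\le\bar\gamma$, and part 2 of Lemma 1 applies with $\kappa=4\eta$:
$$
W(q_t)\le\gamma^{-1}\big(12\omega\eta+9L_\epsilon\mathcal E(\eta)\big).
$$
Here $\eta\le b$ by (1), so (7) gives $\mathcal E(\eta)\le3b\eta$. The right-hand side is therefore at most $39L_\epsilon b\eta/\gamma$, which proves (8).

The first round contributes at most $\omega$. Summing the second bound in (8) over the other rounds, using Lemma A.2 with $a=1/2$, proves (9). $\square$

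We also verify the claim that $\mathcal E(\eta)=o(\eta)$ when $k$ is continuous and $p$ has full support. By rescaling:
$$
\lambda d_\infty(\lambda)\le\sup\{\|h\|_\infty^2:\|h\|_k\le1,\ \|h\|_2^2\le\lambda\}.
$$
The unit ball of $\mathcal H$ is bounded and equicontinuous, and a continuous function with zero $L^2(p)$ norm vanishes. By the Arzelà-Ascoli theorem, the supremum tends to zero as $\lambda\to0$. Taking $\lambda=a\eta$ then gives $\limsup_{\eta\to0}\mathcal E(\eta)/\eta\le ab^2$ for every $a>0$.

### A.5 Proof of Theorem 3

**Part (a).** Let $\mathcal X=\{0,1\}$ with $p$ uniform, $k(x,x')=\mathbb I[x=x']$, $f(x)=x$ and $\tau=0$. For $\theta\in[1/2,3/4]$, let the noise law $\mathsf N_\theta$ assign the masses
$$
\gamma(1-\theta),\qquad2\gamma\theta,\qquad1-\gamma(1+\theta)
$$
to $(-\infty,-1]$, $(-1,0]$ and $(0,\infty)$, respectively. On each interval, use a positive conditional density that does not depend on $\theta$, and take it to be uniform on the middle interval.

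Then $\pi(0)=\gamma(1+\theta)$ and $\pi(1)=\gamma(1-\theta)$. The quantile level is $\gamma$, and (A1) and (A2) hold with $b=2\gamma$ and $L_\epsilon=1/\gamma$. Moreover, $\mathbb E_\ell[f]=(1-\theta)/2$.

Compare $\theta=1/2$ with $\theta=1/2+a$, where $a:=1/(4\sqrt{\gamma MT})\le1/4$. Bounding the KL divergence by the $\chi^2$ divergence gives:
$$
D_{\rm KL}(\mathsf N_{1/2+a}\|\mathsf N_{1/2})\le\gamma a^2\Big(2+4+\frac{\gamma}{1-3\gamma/2}\Big)\le8\gamma a^2=\frac1{2MT}.
$$
The value $\mathbb E_q[f]$ is the same in both problems, so Lemma A.3 applies with $\Delta=a/2$. The resulting bound is $Ta/4=\frac1{16}\sqrt{T/(\gamma M)}$. This is the claim, since $L_\epsilon b=2$.

**Part (b).** The idea is to perturb $\pi_0$ in a direction that approximately rescales $f$, which no choice of $q$ can compensate for.

For $h\in\mathcal H$ and small $\theta\ge0$, let $\pi_\theta:=\pi_0+\theta h$ and $f_\theta:=\tau-\Phi_\epsilon^{-1}(\pi_\theta)$. Let $\gamma_\theta$ and $\ell_\theta$ be the corresponding level and target, and let $r_\theta(q):=\int f_\theta\,d(q-\ell_\theta)$. Define the continuous functions:
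$$
g:=f_0-\mathbb E_{\ell_0}[f_0],\qquad\phi:=\Phi_\epsilon'(\tau-f_0)>0 .
$$
The range of $\pi_0$ is a compact subset of $(0,1)$, so $f_\theta=f_0-\theta h/\phi+O(\theta^2)$ uniformly on $\mathcal X$. We also have $\mathrm{TV}(\ell_\theta,\ell_0)=O(\theta)$. Since $\int g\pi_0\,dp=0$:
$$
\int f_0\,d(\ell_\theta-\ell_0)=\int g\,d\ell_\theta=\frac\theta{\gamma_0}\int gh\,dp+O(\theta^2).
$$
Combining these expansions gives, uniformly in $q$:
$$
r_\theta(q)=r_0(q)-\theta B_h(q)+O(\theta^2),\qquad B_h(q):=\int\frac h\phi\,d(q-\ell_0)+\frac1{\gamma_0}\int gh\,dp .
$$

For the continuous function $h^*:=g\phi$, we have $B_{h^*}(q)=r_0(q)+c_0$, where $c_0:=\gamma_0^{-1}\int g^2\phi\,dp$. This constant is positive, because $\pi_0$ is non-constant and $p$ has full support.

The map $h\mapsto B_h(q)$ is Lipschitz in $\|\cdot\|_\infty$, uniformly in $q$. By universality, we can fix $h\in\mathcal H$ with $|B_h(q)-B_{h^*}(q)|\le c_0/4$ for all $q$. For all sufficiently small $\theta$ and every $q$, it follows that:
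$$
|r_\theta(q)|+|r_0(q)|\ge|r_\theta(q)-(1-\theta)r_0(q)|\ge c_0\theta/2 .
$$

The observation laws at any location differ in KL divergence by at most $\|f_\theta-f_0\|_\infty^2/2=O(\theta^2)$. Take $\theta:=c_1/\sqrt{MT}$, with $c_1>0$ small and independent of $M$ and $T$. Then this divergence is at most $1/(2MT)$, both norm constraints hold, and the values of $\pi_\theta$ stay in a fixed compact subset of $(0,1)$. The last property bounds $L_\epsilon$ and $1/\gamma_\theta$. Lemma A.3 now gives the claim with $c=c_0c_1/4$. $\square$

### A.6 Proof of Theorem 4

**General bounds.** Let $\eta:=\eta_{j(t)}$. If $\eta\le\bar\gamma$, Theorem 1 and (7) give $\|\hat u_{j(t)}-\pi\|_2+4\eta\le7\sqrt{\mathcal E(\eta)}$. Part 3 of Lemma 1 then yields (10).

If $\eta>\bar\gamma$, then $q_t=p$ and $\mathcal E(\eta)\ge\gamma^2$. In this case, (10) follows from $\mathrm{TV}\le1$ and $D_{\rm KL}(p\|\ell)\le\log(\gamma L_\pi)\le\gamma L_\pi$.

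**Matérn upper bounds.** Let $s:=\nu+d/2$, so that $\rho=s/(2s+d)<1/2$. We use two standard facts about the unit cube. The Matérn RKHS is the Sobolev space $H^s$, with an equivalent norm [28, Chapter 10]. For $s>d/2$, the Gagliardo-Nirenberg inequality (see [29]) states:
$$
\|h\|_\infty\le C\|h\|_2^{1-d/(2s)}\|h\|_{H^s}^{d/(2s)}.
$$
Together they give $d_\infty(\lambda)\le C'\lambda^{-d/(2s)}$. Choosing $\lambda=\eta^{4\rho}$ yields $\mathcal E(\eta)\le\eta^2+C''\eta^{4\rho}$.

We now sum (10). Lemma A.2 with $a=\rho$ and $a=2\rho$ gives the rates in (11). The remaining terms are $\sum_t\eta_{j(t)}\in O(\sqrt{T/M})$ and $\sum_t\eta_{j(t)}^2\in O(J^2/M)$. They are dominated by the respective rates, because $\rho<1/2$.

**Matérn lower bounds.** Fix a smooth function $\varphi$ with compact support in $(0,1)^d$, such that $\int\varphi=0$ and $\|\varphi\|_\infty=1$. Let $n:=\lceil(MT)^{1/(2s+d)}\rceil$, and partition the domain into $K:=n^d$ cubes $Q_i$ of side $1/n$. Let $\varphi_i$ be the translated and dilated copy of $\varphi$ on $Q_i$, with the same height. For $\theta\in\{-1,1\}^K$, define:
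$$
\pi_\theta:=\gamma+A\sum_{i=1}^K\theta_i\varphi_i,\qquad A:=cn^{-s},\qquad f_\theta:=\tau-\Phi_\epsilon^{-1}(\pi_\theta).
$$
All of these problems have quantile level $\gamma$.

Since the supports are disjoint, $\|\sum_i\theta_i\varphi_i\|_{H^r}\le C_rn^r$ for every integer $r\ge0$. By interpolation, the same holds for $r=s$. For a small enough constant $c$, we therefore have $\|\pi_\theta\|_k\le b$ and $\gamma/2\le\pi_\theta\le(1+\gamma)/2$. Let $L$ be the Lipschitz constant of $\Phi_\epsilon^{-1}$ on this interval.

Let $\theta^i$ denote $\theta$ with its $i$th sign flipped, and let $P_\theta$ be the law of the history. The objectives $f_\theta$ and $f_{\theta^i}$ differ only on $Q_i$, and by at most $2LA$. There are $MT$ queries in total, so the chain rule gives, for small enough $c$:
$$
\frac1K\sum_{i=1}^KD_{\rm KL}(P_\theta\|P_{\theta^i})\le\frac{2L^2A^2MT}{K}\le2L^2c^2\le\frac12 .
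$$
By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(P_\theta,P_{\theta^i})$ over $i$ is at most $1/2$.

Write $|\cdot|(Q_i)$ for the variation of a signed measure on $Q_i$. Define:
$$
\Delta:=|\ell_\theta-\ell_{\theta^i}|(Q_i)=\frac{2A\|\varphi\|_1}{\gamma K},\qquad X^\theta_{t,i}:=\min\Big\{1,\frac{|q_t-\ell_\theta|(Q_i)}\Delta\Big\}.
$$
The triangle inequality gives $X^\theta_{t,i}+X^{\theta^i}_{t,i}\ge1$ on every history. Hence:
$$
\mathbb E_\theta X^\theta_{t,i}+\mathbb E_{\theta^i}X^{\theta^i}_{t,i}\ge1-\mathrm{TV}(P_\theta,P_{\theta^i}).
$$
Let $U^\theta\in[0,1]$ be the average of $X^\theta_{t,i}$ over $2\le t\le T$ and $i\le K$. Averaging the last display over $t$, $i$ and $\theta$ shows that $\mathbb E_\theta U^\theta\ge1/4$ for some $\theta$. For this $\theta$, we have $P_\theta(U^\theta\ge1/8)\ge1/8$. On that event:
$$
\sum_{t=2}^T\mathrm{TV}(q_t,\ell_\theta)\ge\frac{(T-1)K\Delta}{16}=\frac{(T-1)A\|\varphi\|_1}{8\gamma}\ge c'\,T(MT)^{-\rho}.
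$$
Finally, Pinsker's inequality and the Cauchy-Schwarz inequality give, on the same event:
$$
\sum_{t=2}^TD_{\rm KL}(q_t\|\ell_\theta)\ge\frac2T\Big(\sum_{t=2}^T\mathrm{TV}(q_t,\ell_\theta)\Big)^2\ge2c'^2\,T(MT)^{-2\rho}.\qquad\square
$$
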